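\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{On entanglement assistance to a noiseless classical channel\\ with several agreeing receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frenkel and Weiner conjectured that an entanglement-assisted classical message with $n$ possible values can always be replaced by one with $n^2$ values and shared randomness. They proposed this as a principle separating entanglement from other non-signaling resources. Tavakoli recently disproved the conjecture: already for $n=3$, no finite bound exists.

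We show that a quadratic law does hold when the message is heard by two receivers who must produce the same output. If a game in which only the sender has an input can be won with certainty using $n$ letters and an arbitrary tripartite quantum state, then it can be won with certainty using $n^2$ letters and no assistance. For $t\ge2$ receivers, $n\lceil n^{1/(t-1)}\rceil$ letters suffice, and for each fixed $t$ this is optimal up to a constant factor. If the entanglement consists of arbitrary bipartite states shared between pairs of players, then the whole output distribution can be simulated exactly with shared randomness and $O(n^{t/(t-1)})$ letters, again the optimal order. In contrast, with almost quantum correlations there is no finite bound even for two receivers and five letters.
\end{abstract}

\section{Introduction}

Shared entanglement carries no message, but it can make a message more useful. One way to measure this effect is to ask how large an unassisted noiseless channel must be to do everything that a given assisted one can do. Following Frenkel and Weiner \cite{FW}, we write $C_m^{SR}$ for the set of classical channels that can be simulated exactly with shared randomness and one message from an $m$-letter alphabet.

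For general non-signaling resources no bound exists, even when the assisted message is a single bit \cite{CLMW}. Frenkel and Weiner proved that a bit assisted by a maximally entangled state yields only channels in $C_4^{SR}$. They conjectured that $n$ letters assisted by any bipartite state yield only channels in $C_{n^2}^{SR}$. This would have been a physical principle: the help that nature allows is worth at most a second use of the channel.

The conjecture is false. Tavakoli \cite{Tav} showed that, for every $m$, three letters and a maximally entangled state realize a channel outside $C_m^{SR}$. The upper bounds given in \cite{Tav} depend on the dimension of the entangled system, or on a tolerated error or noise.

We show that $n^2$ is nevertheless the right order once the message has a second listener. A simulation by shared randomness is public: everyone who holds the randomness and hears the message decodes the same output. An entanglement-assisted simulation need not be public. We require that $t$ separated receivers, who all hear the same message, always produce the same output, and we call such a protocol \emph{unanimous}.

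\subsection{Game interpretation}

There is a finite set $Y$ of boxes. Alice is given an input $x$, which determines a set $W_x\subseteq Y$ of winning boxes. She broadcasts one of $n$ letters. Each of the $t$ receivers, who have no inputs and cannot communicate, then points to a box. The team wins if all point to the same box and this box is in $W_x$.

Without assistance, the number of receivers is irrelevant: $m$ letters win with certainty exactly when some set of at most $m$ boxes meets every $W_x$. With entanglement and $t=1$, the saving is unbounded \cite{Tav}.

For $t\ge n$ there is no saving, by a standard monogamy argument (compare \cite{PSS} for channel coding). Indeed, for $r=1,\dots,n$ let receiver $r$ act as if he had heard the letter $r$. The distribution of the resulting list of $n$ outputs does not depend on $x$, and Alice's letter selects a correct entry.

Our subject is the range $2\le t<n$, where we know of no earlier bound in terms of $n$ alone. For $t\ge2$ we prove the following.
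\begin{itemize}
\item A game won with certainty using $n$ letters and any $(t+1)$-partite quantum state can be won with certainty using $n\lceil n^{1/(t-1)}\rceil$ letters alone (Theorem~\ref{main}(a)). For two receivers this is exactly the conjectured number $n^2$.

\item If the players share arbitrary bipartite states in pairs, the channel realized by a unanimous protocol lies in $C_m^{SR}$ with $m=O(n^{t/(t-1)})$. For two receivers, $m=16n^2+6n$ suffices. For a general multipartite state the same holds with an additional term $O(n\log D)$, where $D$ is the dimension of the receivers' joint system (Theorem~\ref{main}(b)).

\item For each fixed $t$, the order $n^{t/(t-1)}$ is optimal in both statements, even if the only resources are maximally entangled states between Alice and the individual receivers (Theorem~\ref{sharp}).
\end{itemize}
Thus, for games won with certainty, the largest factor by which entanglement can shorten a long broadcast, measured in bits, is asymptotically $t/(t-1)$.

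\subsection{Entanglement vs.\ other non-signaling resources}

These bounds do not follow from the non-signaling condition. Theorem~\ref{beyond} shows that almost quantum resources \cite{NGHA} give unbounded help to a five-letter message with two receivers. The same is true of resources passing any fixed level of the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy \cite{NPA}, with a number of letters depending on the level.

So the following principle holds in quantum theory and fails for all these relaxations: \emph{when two receivers must agree on a correct answer with certainty, assistance is worth at most a second use of the channel.} Almost quantum correlations were recently shown to violate Information Causality \cite{DB,CP} and a quantum bound on zero-error equality testing \cite{Gazi}. In those tasks the receiver has an input of his own. Here, as in \cite{FW}, only the sender does.

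The upper bounds rest on a form of the quantum Finner inequality, which Renou et al.\ \cite{Renou} proved for networks of bipartite sources. That inequality fails for general states. We observe that a version holds for \emph{every} state if the bra vector is replaced by a closest product vector. Probabilities then become complex numbers, but events of probability zero still get the value zero. We combine this with Maurey's sampling method \cite{Pisier} and, for exact simulation, with the supply--demand argument of \cite{FW}.

\section{Preliminaries}

All alphabets are finite, all Hilbert spaces are separable, and $[n]=\{1,\dots,n\}$. For a classical channel $\N$ from $X$ to $Y$ and a set $S\subseteq Y$, put $\N(S|x)=\sum_{y\in S}\N(y|x)$. Define
\[
\tau(\N)=\min\{|T| : T\subseteq Y,\ \N(T|x)>0\text{ for all }x\in X\}.
\]
If $\N$ wins a game with certainty, then so do $\tau(\N)$ unassisted letters. Also,
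\begin{equation}\label{tau}
\N\in C_m^{SR}\quad\Longrightarrow\quad \tau(\N)\le m,
\end{equation}
as we see by taking for $T$ the range of one deterministic strategy that has positive weight in a simulation.

A quantum protocol with $n$ letters and $t$ receivers consists of
\begin{itemize}
\item a unit vector $\psi\in\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_t$,
\item for each $x\in X$, a POVM $(F^x_r)_{r\in[n]}$ on Alice's space $\mathcal H_0$,
\item for each $j\in[t]$ and $r\in[n]$, a POVM $(E^{j,r}_y)_{y\in Y}$ on $\mathcal H_j$.
\end{itemize}
Mixed states are covered by giving a purification to Alice. Set
\[
M^x_{r,y}=F^x_r\otimes E^{1,r}_y\otimes\dots\otimes E^{t,r}_y .
\]
For each $x$, the sum of these positive operators is at most $\mathbf 1$. The protocol is unanimous when this sum has expectation $1$, that is, when
\begin{equation}\label{unanimous}
\sum_{r,y}M^x_{r,y}\,\psi=\psi\qquad\text{for all }x\in X.
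\end{equation}
It then realizes the channel $\N(y|x)=\sum_r\langle\psi,M^x_{r,y}\psi\rangle$.

We call $\psi$ \emph{pairwise} if it is a tensor product of bipartite states, one for each pair of players. Mixed bipartite states are covered by giving each purification to one of the two owners. Define $\Lambda=1$ if $\psi$ is pairwise. Otherwise let
\[
\Lambda=\sup\{|\langle\xi_0\otimes\dots\otimes\xi_t,\psi\rangle| : \|\xi_0\|=\dots=\|\xi_t\|=1\}>0,
\]
the overlap that defines the geometric measure of entanglement \cite{WG}. If $D=\dim(\mathcal H_1\otimes\dots\otimes\mathcal H_t)$ is finite, expanding $\psi$ in a product basis of the receivers shows that $\Lambda^2\ge1/D$.

The following criterion is the last step in the proof of the main theorem of \cite{FW}.

\begin{Lemma}\label{supply}
Let $I$ be a random subset of $Y$ with at most $m$ elements. If $\Pr(I\subseteq S)\le\N(S|x)$ for all $S\subseteq Y$ and $x\in X$, then $\N\in C_m^{SR}$.
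\end{Lemma}

\begin{proof}
Any family of possible values of $I$, with union $S$, has probability at most $\N(S|x)$. By the Supply--Demand Theorem \cite[Corollary 2.1.5]{LP}, for each $x$ there is a coupling of $I$ with $y\sim\N(\cdot|x)$ such that $y\in I$. Use $I$ as the shared randomness. Alice samples $y$ conditionally on $I$ and sends its position in $I$.
\end{proof}

\section{Main result}

We need two lemmas. The first is the inequality announced in the Introduction. Its pairwise case is the argument of \cite{Renou}.

\begin{Lemma}\label{finner}
There are a unit vector $\xi$ with $\langle\xi,\psi\rangle=\Lambda$ and seminorms $\|\cdot\|_j$ on $\mathcal B(\mathcal H_j)$, $0\le j\le t$, each induced by a positive semidefinite inner product, such that
\begin{itemize}
\item[(i)] $\sum_y\|E_y\|_j^2\le1$ for every POVM $(E_y)$ on $\mathcal H_j$;
\item[(ii)] $|\langle\xi,(Z_0\otimes\dots\otimes Z_t)\psi\rangle|\le\Lambda\prod_{j=0}^t\|Z_j\|_j$ for all $Z_j\in\mathcal B(\mathcal H_j)$.
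\end{itemize}
\end{Lemma}

\begin{proof}
Suppose first that $\psi$ is not pairwise. Since $\psi$ is a norm limit of finite sums of product vectors, the function $\langle\xi_0\otimes\dots\otimes\xi_t,\psi\rangle$ is jointly weakly continuous on the product of the unit balls. These are weakly compact, so the supremum defining $\Lambda$ is attained. Let $\xi=\xi_0\otimes\dots\otimes\xi_t$ be a maximizer with the appropriate phase, and put $\|Z\|_j=\|Z^*\xi_j\|$. Then (i) follows from $E_y^2\le E_y$. The left side of (ii) equals $|\langle Z_0^*\xi_0\otimes\dots\otimes Z_t^*\xi_t,\psi\rangle|$, so (ii) follows from maximality.

If $\psi$ is pairwise, take $\xi=\psi$. Let $\rho_j$ be the reduced state of player $j$, and let $\|Z\|_j$ be the Hilbert--Schmidt norm of $\rho_j^{1/4}Z\rho_j^{1/4}$. Then
\[
\|E_y\|_j^2=\tr\rho_j^{1/2}E_y\rho_j^{1/2}E_y\le\tr\rho_jE_y,
\]
which gives (i).

For (ii), expand each bipartite state in its Schmidt bases. Each pair of players contributes a double index $(i,i')$ with weight $\lambda_i\lambda_{i'}$, where the $\lambda_i$ are its Schmidt coefficients. Assign the square root of this weight to each of the two players. The expectation becomes a sum of products of entries of the matrices $\rho_j^{1/4}Z_j\rho_j^{1/4}$, and each double index occurs in exactly two factors. Applying the Cauchy--Schwarz inequality to one double index at a time gives (ii).
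\end{proof}

The second lemma is Maurey's method, with the large terms kept rather than sampled. This is where $t\ge2$ is needed.

\begin{Lemma}\label{maurey}
Let $t\ge2$ and $k\ge1$ be integers. Let $(a_y)_{y\in Y}$ be vectors in a Hilbert space with $\|a_y\|^2\le p_y^t$, where $p_y\ge0$ and $\sum_yp_y\le1$. There are random coefficients $c_y\ge0$, at most $k$ of them nonzero, such that $\E c_y=1$ whenever $a_y\ne0$, and
\[
\E\Big\|\sum_y(1-c_y)a_y\Big\|^2\le k^{1-t}.
\]
The inequality is strict if $\sum_ya_y\ne0$.
\end{Lemma}

\begin{proof}
Discard the indices with $a_y=0$, setting $c_y=0$ for them. Call $y$ heavy if $p_y\ge1/k$, and light otherwise. Put $c_y=1$ for the heavy indices, and let $h$ be their number. The light indices have total weight $\mu\le1-h/k$. If $\mu=0$, the error is zero.

Otherwise $h<k$. Draw $k-h$ independent light indices with probabilities $p_y/\mu$. For light $y$, let $c_y$ be $\mu/((k-h)p_y)$ times the number of times $y$ is drawn. Then $\E c_y=1$. With $a'=\sum_{y\text{ light}}a_y$, the mean squared error equals
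\[
\frac1{k-h}\Big(\mu\sum_{y\text{ light}}\frac{\|a_y\|^2}{p_y}-\|a'\|^2\Big)
\le\mu k^{1-t}-\frac{\|a'\|^2}{k-h},
\]
because $\mu/(k-h)\le1/k$ and $p_y^{t-1}\le k^{2-t}p_y$ for light $y$. If $h>0$, then $\mu<1$. If $h=0$, then $a'=\sum_ya_y$. Both claims follow.
\end{proof}

\begin{Th}\label{main}
Let $\N$ be realized by a unanimous quantum protocol with $n$ letters and $t\ge2$ receivers.
\begin{itemize}
\item[(a)] We have $\tau(\N)\le n\lceil n^{1/(t-1)}\rceil$. In particular, $\tau(\N)\le n^2$ for $t=2$.
\item[(b)] We have $\N\in C_m^{SR}$ with
\[
m=2n\big\lceil(8n)^{1/(t-1)}\big\rceil+n\big\lceil4\ln(4/\Lambda)\big\rceil .
\]
The second term equals $6n$ if the state is pairwise. For a general state it is at most $n(7+2\ln D)$.
\end{itemize}
\end{Th}

\begin{proof}
Take $\xi$ and the seminorms from Lemma~\ref{finner}. The linear functionals on $\mathcal B(\mathcal H_0)$ that are bounded with respect to $\|\cdot\|_0$ form a Hilbert space. Define elements of this space by
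\[
a_{r,y}(Z)=\Lambda^{-1}\big\langle\xi,(Z\otimes E^{1,r}_y\otimes\dots\otimes E^{t,r}_y)\psi\big\rangle,
\]
and put $p_{r,y}=\frac1t\sum_{j=1}^t\|E^{j,r}_y\|_j^2$. Lemma~\ref{finner} and the inequality of arithmetic and geometric means give
\[
\|a_{r,y}\|^2\le p_{r,y}^t,\qquad\sum_yp_{r,y}\le1 .
\]
Since $a_{r,y}(F^x_r)=\Lambda^{-1}\langle\xi,M^x_{r,y}\psi\rangle$, unanimity \eqref{unanimous} gives
\begin{equation}\label{one}
\sum_{r,y}a_{r,y}(F^x_r)=1\qquad\text{for all }x.
\end{equation}

Fix $k\ge1$ and apply Lemma~\ref{maurey} for each $r$, obtaining coefficients $c_{r,y}$. Set
\[
e_r=\sum_y(1-c_{r,y})a_{r,y},\qquad
\varepsilon=\Big(\sum_r\|e_r\|^2\Big)^{1/2},\qquad
J=\{y : c_{r,y}\ne0\text{ for some }r\}.
\]
Then $|J|\le nk$. By \eqref{one}, $\sum_ya_{r,y}\ne0$ for at least one $r$, so
\begin{equation}\label{mean}
\E\,\varepsilon^2<nk^{1-t}.
\end{equation}
By \eqref{one}, the Cauchy--Schwarz inequality and Lemma~\ref{finner}(i),
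\begin{equation}\label{key}
\Big|1-\sum_{r,y}c_{r,y}\,a_{r,y}(F^x_r)\Big|
=\Big|\sum_re_r(F^x_r)\Big|
\le\sum_r\|e_r\|\,\|F^x_r\|_0\le\varepsilon .
\end{equation}
Neither the coefficients nor $\varepsilon$ depend on $x$, so this holds for all $x$ simultaneously.

(a) Take $k=\lceil n^{1/(t-1)}\rceil$. By \eqref{mean}, some realization of the coefficients has $\varepsilon<1$. Suppose that $\N(J|x)=0$ for some $x$. As the operators $M^x_{r,y}$ are positive, $M^x_{r,y}\psi=0$ for all $r$ and all $y\in J$. Hence $a_{r,y}(F^x_r)=0$ for these $r$ and $y$, and the left side of \eqref{key} equals $1$. This is a contradiction, so $\tau(\N)\le|J|\le nk$.

(b) Take $k=\lceil(8n)^{1/(t-1)}\rceil$. By \eqref{mean}, the event $\mathcal G=\{\varepsilon\le1/2\}$ has probability at least $1/2$. Fix $x$ and $S$, and write $u=\N(S|x)$. If $\mathcal G$ occurs and $J\subseteq S$, then \eqref{key} implies
\[
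\sum_r\sum_{y\in S}c_{r,y}\,|a_{r,y}(F^x_r)|\ge\tfrac12 .
\]
Markov's inequality and two applications of the Cauchy--Schwarz inequality therefore give
\begin{align*}
\Pr(J\subseteq S\mid\mathcal G)
&\le4\sum_r\sum_{y\in S}|a_{r,y}(F^x_r)|\\
&\le\frac4\Lambda\sum_r\sum_{y\in S}
\langle\xi,M^x_{r,y}\xi\rangle^{1/2}\langle\psi,M^x_{r,y}\psi\rangle^{1/2}
\le\frac{4\sqrt u}\Lambda .
\end{align*}
As in \cite{FW}, two samples remove the square root. Let $I_1$ be the union of two independent copies of $J$, each conditioned on $\mathcal G$. Then $|I_1|\le2nk$ and
\begin{equation}\label{first}
\Pr(I_1\subseteq S)\le16u/\Lambda^2 .
\end{equation}

It remains to remove the constant. The probability distributions $\nu_r(y)=\langle\psi,E^{1,r}_y\psi\rangle$, with identity factors omitted, satisfy $\N(y|x)\le\sum_r\nu_r(y)$. Let $I_2$ consist of $l=\lceil4\ln(4/\Lambda)\rceil$ samples from each $\nu_r$, independent of each other and of $I_1$. Then
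\begin{equation}\label{second}
\Pr(I_2\subseteq S)=\prod_r\big(1-\nu_r(Y\setminus S)\big)^l\le e^{-l(1-u)} .
\end{equation}
If $u\le1/2$, this is at most $\Lambda^2/16$, so the product of \eqref{first} and \eqref{second} is at most $u$. If $u\ge1/2$, then \eqref{second} alone is at most $e^{-2(1-u)}\le u$. Thus Lemma~\ref{supply} applies to $I=I_1\cup I_2$. The last assertions follow from $5<4\ln4<6$ and $\Lambda^2\ge1/D$.
\end{proof}

The bound for pairwise states remains valid if all players also have shared randomness: condition on it and use the convexity of $C_m^{SR}$.

\begin{Rem}
Part (a) places no restriction on the state, but part (b) is independent of the dimension only when $\Lambda$ is bounded below, as it is for pairwise states. We do not know whether the term $n\ln(1/\Lambda)$ can be removed in general. Passing to a closest product vector preserves zero probabilities exactly, but it may magnify small ones. For the same reason, part (a) is a statement about protocols on tensor products of Hilbert spaces. We make no claim about limits of such protocols, or about commuting-operator models.
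\end{Rem}

\section{Sharpness of the exponent}

The lower bound is built from a protocol with one receiver, described in the Appendix. It solves an exclusion game like that of \cite{Tav}, with two further properties that we need. A constant fraction of the outputs may be forbidden, and the sender learns the output.

\begin{Prop}\label{dense}
There are absolute constants $n_0,L\in\mathbb N$ and $\delta>0$ such that the following holds for every sufficiently large multiple $d$ of $L$. There is a protocol for Alice and one receiver, Bob, using $n_0$ letters and a finite-dimensional maximally entangled state. Alice is given any $T\subseteq\Z_d$ with $|T|\le\delta d$, and with certainty Alice and Bob output the same element of $\Z_d\setminus T$.
\end{Prop}

In particular, agreement between the sender and a single receiver is not enough to bound the help of entanglement.

\begin{Th}\label{sharp}
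For each $t\ge2$ there is $c_t>0$ such that, for every $n$, some unanimous protocol with $n$ letters and $t$ receivers realizes a channel with
\[
\tau(\N)\ge c_t\,n^{t/(t-1)} .
\]
The protocol uses only maximally entangled states between Alice and the individual receivers. By \eqref{tau}, $\N\notin C_m^{SR}$ for $m<c_tn^{t/(t-1)}$.
\end{Th}

\begin{proof}
Let $d$ be as in Proposition~\ref{dense}, and let $Y=\Z_d^t$. Alice's inputs are all sets $T\subseteq Y$ with $|T|<(\delta d)^t$. She determines $y_1,\dots,y_t$ in turn, so that after step $j$ fewer than $(\delta d)^{t-j}$ elements of $T$ begin with $(y_1,\dots,y_j)$.

If this holds after step $j-1$, then fewer than $\delta d$ values of $y_j$ would violate it at step $j$. Alice forbids these values and performs her part of the protocol of Proposition~\ref{dense} with receiver $j$. This gives her $y_j$, and a letter from which receiver $j$ can recover $y_j$. After step $t$ we have $(y_1,\dots,y_t)\notin T$.

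Alice broadcasts the $t$ letters together with the differences $y_2-y_1,\dots,y_t-y_1$. Each receiver recovers his own coordinate, hence all coordinates, and outputs $(y_1,\dots,y_t)$. This protocol is unanimous and uses $n_0^td^{t-1}$ letters. Every set $T$ of size less than $(\delta d)^t$ satisfies $\N(T|T)=0$, so $\tau(\N)\ge(\delta d)^t$.

For large $n$, take the largest admissible $d$ with $n_0^td^{t-1}\le n$. The finitely many remaining values of $n$ are covered by decreasing $c_t$, since $\tau(\N)\ge1$ always.
\end{proof}

\section{Beyond quantum resources}

We recall the relaxations in question. Introduce a formal projection for each player, input and output. Projections with the same player and input are orthogonal and sum to $\mathbf 1$, and projections of different players commute. Suppose that a $(t+1)$-part non-signaling resource is obtained by evaluating a linear functional $\varphi$, with $\varphi(\mathbf 1)=1$, on products of one projection per player.

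The resource \emph{passes level $\ell$} of the NPA hierarchy if $\varphi$ can be chosen with $\varphi(p^*p)\ge0$ for all polynomials $p$ of degree at most $\ell$ \cite{NPA}. It is \emph{almost quantum} if this can be achieved for all $p$ in the span of the products with at most one projection per player \cite{NGHA}.

\begin{Th}\label{beyond}
Let $\ell\ge t\ge2$ and $n=2\ell+1$. For every $m$ there is a $(t+1)$-part resource that is almost quantum, passes level $\ell$, and enables a unanimous protocol with $n$ letters and $\tau(\N)>m$. In particular, for two receivers and almost quantum resources, five letters suffice for every $m$.
\end{Th}

The functional below is of the type used for parity equations by Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. The use of a Hamming ball around the all-one word is familiar from K\v r\'i\v z's construction \cite{Kriz}.

\begin{proof}
Let $k=8\ell m+1$ and $Y=\mathbb F_2^k$. Let $U_i$ be the set of words within Hamming distance $im$ of the all-zero or the all-one word, so that $U_i+U_{i'}\subseteq U_{i+i'}$. Write $\maj u$ for the majority bit of $u$. Since $4\ell m<k/2$,
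\begin{equation}\label{additive}
\maj(u+u')=\maj u+\maj u'\qquad\text{for }u,u'\in U_{2\ell}.
\end{equation}

Let $T\subseteq Y$ with $|T|\le m$. The matrix whose rows are the elements of $T$ has rank at most $m$, so the sum of all its columns is also a sum of at most $m$ columns. Flip the corresponding coordinates of the all-one word. This gives $u_T\in U_1$ with $\maj u_T=1$ and $u_T\cdot y=0$ for all $y\in T$.

We represent the formal projections by indicator functions of $z=(z_1,\dots,z_n)\in Y^n$.
\begin{itemize}
\item For each receiver, input $r\in[n]$ and output $y\in Y$ correspond to the event $z_r=y$.
\item For Alice, input $T$ and output $\alpha\in\mathbb F_2^n$ correspond to the event that $u_T\cdot z_r=\alpha_r$ for all $r$.
\end{itemize}
Define $\varphi$ on the characters $\chi_g(z)=(-1)^{\sum_rg_r\cdot z_r}$, $g\in Y^n$, by
\[
\varphi(\chi_g)=\begin{cases}(-1)^{\maj u}&\text{if }g=(u,\dots,u)\text{ for some }u\in Y,\\0&\text{otherwise.}\end{cases}
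\]

Call $g$ admissible if all but at most $\ell$ of its $n$ entries lie in $U_\ell$. Let $\mathcal V$ be the span of the characters $\chi_g$ with $g$ admissible. Every product of at most $\ell$ projections of Alice and at most $\ell$ projections of receivers lies in $\mathcal V$.

We claim that $\varphi(p^*p)\ge0$ for $p\in\mathcal V$. The matrix $(\varphi(\chi_{g+g'}))$, indexed by admissible $g$ and $g'$, is block diagonal, with blocks given by the cosets of $\{(u,\dots,u) : u\in Y\}$. Fix $g^0$ in a block, and write each $g$ in that block as $g^0+(u_g,\dots,u_g)$. As $n>2\ell$, there is an $r$ for which both $g_r$ and $g^0_r$ lie in $U_\ell$. Hence $u_g\in U_{2\ell}$. By \eqref{additive}, the block has entries $(-1)^{\maj u_g}(-1)^{\maj u_{g'}}$, so it is positive semidefinite. This proves the claim.

A product of one projection per player is an indicator function in $\mathcal V$, so $\varphi$ is nonnegative on it. By linearity, these values define a non-signaling resource. By the claim, it is almost quantum and passes level $\ell$.

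Since $\varphi(\chi_{(u_T,\dots,u_T)})=-1$, Alice's output $\alpha$ has odd weight with certainty. She broadcasts an index $r$ with $\alpha_r=1$, and each receiver uses $r$ as his input. The product of the players' indicator functions is zero unless all receivers obtain the same $y$ and $u_T\cdot y=1$. So the protocol is unanimous and its output is never in $T$. As $T$ was any set of size at most $m$, we get $\tau(\N)>m$.
\end{proof}

\appendix

\section{Agreeing on a box outside a forbidden set}

We prove Proposition~\ref{dense}. We first avoid the forbidden outputs by allowing negative weights. We then use several nearly unbiased bases to turn these weights into positive operators. The constants are not optimized.

Let $L=13000$ and $d=Ls$. For $v\in\Z_d$, let $P_v$ be the projection onto the unit vector
\[
\phi_v=s^{-1/2}\big(e^{2\pi ijv/d}\big)_{0\le j<s}\in\mathbb C^s .
\]
The vectors $\phi_v$ with $v$ in a fixed residue class modulo $L$ form an orthonormal basis. In particular, $\sum_vP_v=L\mathbf 1$.

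\begin{Lemma}\label{signed}
To each $B\subseteq\Z_d$ with $|B|\le d/4$ one can assign a function $f_B:\Z_d\to\mathbb R$ so that the following hold.
\begin{itemize}
\item[(i)] The function $f_B$ vanishes on $B$, and $\sum_vf_B(v)P_v=L\mathbf 1$.
\item[(ii)] Let $|T|\le d/4$ and $v\notin T$. If $B\subseteq T$ is random and contains each $w\in T$ independently with a probability $q_w\le1/320$, then $\E f_B(v)\ge0$.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Step 1: differences.} The entries of $P_v$ are trigonometric polynomials of degree less than $s$ in $2\pi v/d$. Let $V$ be the de la Vall\'ee Poussin kernel. It is a real trigonometric polynomial of degree less than $2s$, its Fourier coefficients equal $1$ on $[-s,s]$, and $\int_0^{2\pi}|V|\le6\pi$. Since $d\ge3s$,
\[
P_v=\frac1d\sum_{w\in\Z_d}V\big(2\pi(v-w)/d\big)P_w .
\]
Taking differences, we obtain a real function $\kappa$ on $\Z_d$ such that, for all $v$,
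\begin{equation}\label{difference}
P_{v+1}-P_v=\sum_w\kappa(w)P_{v+w},\qquad
\|\kappa\|_1\le\frac1d\int_0^{2\pi}|V'|\le\frac{12\pi}L<\frac1{320}.
\end{equation}
Here we used Bernstein's inequality in the form $\int|V'|\le2s\int|V|$; see \cite{Zyg}.

\emph{Step 2: extrapolation.} For $b\in B$, let $k=k_b$ be the least positive integer such that at least $k$ of the points $b+1,\dots,b+2k$ lie outside $B$. Then $k\le|B|\le d/4$. Choose $1\le x_1<\dots<x_k\le2k$ with $b+x_i\notin B$.

Let $\lambda_1,\dots,\lambda_k$ be the Lagrange coefficients, so that $p(0)=\sum_i\lambda_ip(x_i)$ for all polynomials $p$ of degree less than $k$. Then
\[
|\lambda_i|=\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}
\le\frac{(2k)!/(k+1)!}{(i-1)!\,(k-i)!}
=\binom{2k}{k-1}\binom{k-1}{i-1},
\]
so $1+\sum_i|\lambda_i|\le8^k$. The defining property of the $\lambda_i$ also gives
\[
1-\sum_i\lambda_iz^{x_i}=(z-1)^kh(z)
\]
for a polynomial $h$ of degree at most $k$. The coefficients of $(1-z)^{-k}$ up to degree $k$ are at most $4^k$. Hence those of $h$ are at most $32^k$ in absolute value.

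Substitute the shift $v\mapsto v+1$ for $z$, apply the identity to the sequence $(P_v)$, and use \eqref{difference} $k$ times. This gives
\begin{equation}\label{relation}
P_b=\sum_v(A_{bv}+R_{bv})P_v .
\end{equation}
Here $A_{b,b+x_i}=\lambda_i$, all other $A_{bv}$ are zero, and $R_{bv}=(h*\kappa^{*k})(v-b)$, where $h$ is identified with its coefficient sequence. For every $b\in B$, the number $|R_{bv}|$ is bounded by the value at $v-b$ of the single function $\sum_{k\ge1}32^k\,1_{\{0,\dots,k\}}*|\kappa|^{*k}$. Therefore, for every $v$,
\begin{equation}\label{column}
\sum_{b\in B}|R_{bv}|\le\sum_{k\ge1}(k+1)10^{-k}<\frac14 .
\end{equation}

\emph{Step 3: the weights.} By \eqref{column}, the equations
\[
g(v)=1+\sum_{b\in B}g(b)R_{bv}\qquad(v\in B)
\]
have a unique solution, and it satisfies $\|g\|_\infty\le4/3$. Extend $g$ by zero outside $B$, and set
\[
f_B(v)=1-g(v)+\sum_{b\in B}g(b)(A_{bv}+R_{bv}).
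\]
This vanishes on $B$, because $A_{bv}=0$ for $v\in B$. By \eqref{relation}, $\sum_vf_B(v)P_v=\sum_vP_v$. This proves (i).

\emph{Step 4: the expectation.} If $b\in B$ and $k_b=k$, then at least $k$ of the points $b,\dots,b+2k-1$ lie in $B$. This is clear for $k=1$, and follows from the minimality of $k_b$ otherwise. In the situation of (ii), this event has probability at most $\binom{2k}k320^{-k}\le80^{-k}$.

For given $v$ and $k$, only the $2k$ points $b=v-1,\dots,v-2k$ can have $k_b=k$ and $A_{bv}\ne0$. Thus
\[
\E\sum_{b\in B}|A_{bv}|\le\sum_{k\ge1}2k\cdot8^k\cdot80^{-k}<\frac14 .
\]
Together with \eqref{column}, this gives $\E f_B(v)\ge1-\frac43\left(\frac14+\frac14\right)>0$ for $v\notin T$.
\end{proof}

The next lemma is a standard uncertainty principle for random bases; compare \cite{LV}. Put $K=640$.

\begin{Lemma}\label{bases}
There is $\delta\in(0,1/4]$ such that, for all large $d$, the space $\mathbb C^d$ has orthonormal bases $(e_{i,y})_{y\in\Z_d}$, $i\in[K]$, with the following property. Whenever $|T|\le\delta d$, the operator
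\[
Q=\frac1K\sum_{i\in[K]}\sum_{y\in T}|e_{i,y}\rangle\langle e_{i,y}|
\]
has norm at most $1/320$.
\end{Lemma}

\begin{proof}
Take the columns of independent Haar unitaries $U_1,\dots,U_K$. It suffices to treat $|T|=\lfloor\delta d\rfloor$. The unit sphere of $\mathbb C^T$ has a $1/4$-net of size at most $9^{2\delta d}$. For unit vectors $a,a'$ and $i\ne i'$, the probability that $|\langle U_ia,U_{i'}a'\rangle|>1/(2K)$ is $(1-1/(4K^2))^{d-1}$. The probability that this happens for some $T$, $i\neq i'$ and pair of net points is therefore at most
\[
K^2\binom d{\lfloor\delta d\rfloor}9^{4\delta d}\,e^{-(d-1)/(4K^2)} .
\]
This is less than $1$ if $\delta$ is small enough and $d$ is large.

So we can choose the bases such that, for every $T$, the projections $\Pi_i=\sum_{y\in T}|e_{i,y}\rangle\langle e_{i,y}|$ satisfy $\|\Pi_i\Pi_{i'}\|\le1/K$ for $i\ne i'$. The norm of $\sum_i\Pi_i$ equals that of the block matrix $(\Pi_i\Pi_{i'})_{i,i'}$, which is at most $2$. Hence $\|Q\|\le2/K$.
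\end{proof}

\begin{proof}[Proof of Proposition~\ref{dense}]
Alice and Bob share a maximally entangled state with local space $\mathbb C^s\otimes(\mathbb C^d)^{\otimes d}$. The $d$ factors $\mathbb C^d$, called registers, are indexed by $\Z_d$. Given $T$, let $Q_w$ be the operator $Q$ of Lemma~\ref{bases} acting on register $w$. For $v\in\Z_d$, define
\[
G_v=\sum_{B\subseteq T\setminus\{v\}}f_B(v)\prod_{w\in B}Q_w\prod_{w\in T\setminus(B\cup\{v\})}(\mathbf 1-Q_w).
\]
The operators $Q_w$ commute and have eigenvalues in $[0,1/320]$. In a joint eigenbasis, each eigenvalue of $G_v$ is an expectation as in Lemma~\ref{signed}(ii), for the set $T\setminus\{v\}$. Hence $G_v\ge0$. Note also that $G_v$ acts as the identity on register $v$.

For $B\subseteq T$, put $W_B=\prod_{w\in B}Q_w\prod_{w\in T\setminus B}(\mathbf 1-Q_w)$. These operators sum to $\mathbf 1$. Since $f_B$ vanishes on $B$,
\[
\sum_{B\subseteq T}f_B(v)W_B=\begin{cases}G_v&\text{if }v\notin T,\\(\mathbf 1-Q_v)G_v&\text{if }v\in T.\end{cases}
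\]
Tensor this with $P_v$ and sum over $v$. By Lemma~\ref{signed}(i), the result is $L\mathbf 1$. Moreover, $\mathbf 1-Q=\frac1K\sum_i\sum_{y\notin T}|e_{i,y}\rangle\langle e_{i,y}|$. The following positive operators therefore form a POVM:
\begin{align*}
&\frac1L\,P_v\otimes G_v&&(v\notin T),\\
&\frac1{LK}\,P_v\otimes\big(|e_{i,y}\rangle\langle e_{i,y}|\big)_v\,G_v&&(v\in T,\ i\in[K],\ y\notin T).
\end{align*}
In the second line, the rank-one projection acts on register $v$.

Alice measures the transpose of this POVM. Bob's conditional state is then proportional to the listed operator. For an outcome of the first kind, she outputs $v$ and sends $(v\bmod L,\,0)$. For an outcome of the second kind, she outputs $y$ and sends $(v\bmod L,\,i)$.

Bob measures $\mathbb C^s$ in the basis belonging to the announced residue class, and obtains $v$ with certainty. If the second part of the message is $0$, he outputs $v$. Otherwise he measures register $v$ in basis $i$, obtains $y$ with certainty, and outputs it. In both cases his output equals Alice's and lies outside $T$. His measurements do not depend on $T$, and the number of letters is $n_0=L(K+1)$.
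\end{proof}

\begin{thebibliography}{99}

\bibitem{FW} P.~E. Frenkel and M. Weiner, On entanglement assistance to a noiseless classical channel, \emph{Quantum} 6 (2022), 662.

\bibitem{CLMW} T.~S. Cubitt, D. Leung, W. Matthews and A. Winter, Zero-error channel capacity and simulation assisted by non-local correlations, \emph{IEEE Trans. Inf. Theory} 57 (2011), 5509--5523.

\bibitem{Tav} A. Tavakoli, Unbounded advantage of adaptivity in entanglement-assisted communication, arXiv:2611.11333 (2026).

\bibitem{PSS} T. Piovesan, G. Scarpa and C. Schaffner, Multi-party zero-error classical channel coding with entanglement, arXiv:1403.5003 (2014).

\bibitem{NGHA} M. Navascu\'es, Y. Guryanova, M.~J. Hoban and A. Ac\'in, Almost quantum correlations, \emph{Nat. Commun.} 6 (2015), 6288.

\bibitem{NPA} M. Navascu\'es, S. Pironio and A. Ac\'in, A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations, \emph{New J. Phys.} 10 (2008), 073013.

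\bibitem{DB} A. Das Bhowmik and M. Banik, Almost-quantum correlations violate information causality, arXiv:2610.41444 (2026).

\bibitem{CP} A. Chaturvedi and M. Paw{\l}owski, Information causality defeats every finite NPA level, arXiv:2611.21371 (2026).

\bibitem{Gazi} R. Gazi, B. Chatterjee, J. Karmakar, R.~K. Patra, M. Banik and A. Das Bhowmik, An unbounded separation of almost-quantum and commuting-operator correlations in zero-error communication, arXiv:2610.41448 (2026).

\bibitem{Renou} M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, \emph{Phys. Rev. Lett.} 123 (2019), 070403.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Exp.~5, \'Ecole Polytechnique.

\bibitem{WG} T.-C. Wei and P.~M. Goldbart, Geometric measure of entanglement and applications to bipartite and multipartite quantum states, \emph{Phys. Rev. A} 68 (2003), 042307.

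\bibitem{LP} L. Lov\'asz and M.~D. Plummer, \emph{Matching Theory}, North-Holland, 1986.

\bibitem{Gri} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.} 259 (2001), 613--622.

\bibitem{Sch} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, \emph{Proc. FOCS} 2008, 593--602.

\bibitem{Kriz} I. K\v r\'i\v z, Large independent sets in shift-invariant graphs, \emph{Graphs Combin.} 3 (1987), 145--158.

\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\bibitem{LV} Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, \emph{IEEE Trans. Inf. Theory} 56 (2010), 3491--3501.

\end{thebibliography}

\end{document}
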